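# Short Proofs on Responsibility in Extensive Form Games

Claude

*Autonomous unpublished manuscript*

## Abstract

Shi (2024) proved two principal results about counterfactual and seeing-to-it responsibility in finite extensive form games. First, neither is definable through the other, provided that there are at least three agents. Second, with finitely many agents, the responsibility gap of a statement that fails in some outcome is empty at all sufficiently high orders. This paper gives short, self-contained proofs of both at full strength.

The main simplification concerns the hardest part, the undefinability of seeing-to-it responsibility, for which two agents suffice. It follows from one observation: near the root of a suitable game, every claim of counterfactual responsibility of bounded depth is false. The same observation shows that Shi's bound for the counterfactual gap is sharp when there are at least two agents. An independent appendix shows that the numbers of agents cannot be lowered and that no single finite game witnesses the undefinability of seeing-to-it responsibility.

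## 1 Introduction

Imagine a petition that must pass a fixed number of reviews, carried out in turn by two offices. At each review, the office in charge either rejects the petition or passes it on. Suppose that it is rejected early. The rejecting office *saw to it* that the petition failed. Yet neither office is *counterfactually* responsible for the failure: whatever one did, the other could have rejected the petition.

One might try to identify the rejecting office with a subtler question, such as who could have prevented this lack of responsibility. Again the answer is nobody. If enough reviews remain, that is the answer to every such question up to any given depth. Hence, seeing-to-it responsibility cannot be expressed through counterfactual responsibility. This paper turns that remark into a proof.

Section 2 compares the arguments with earlier ones, and Section 3 fixes the terminology. Section 4 defines the two modalities, $\mathsf C$ and $\mathsf S$, and proves their mutual undefinability. Section 5 treats the responsibility gap. None of these proofs uses an outside result or the appendix.

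## 2 Literature review

The definitions and the three theorems below are due to Shi (2024), apart from the refined bound and the sharpness claim in Theorem 3. In strategic games, the situation is different: $\mathsf C$ is definable via $\mathsf S$ (Naumov and Tao 2021).

Shi proves the undefinability of $\mathsf S$ via $\mathsf C$ by the truth set algebra method of Knight et al. (2022). The proof introduces four indexed families of sets, determines eight transitions between them, and takes five lemmas. I keep two of its ideas: a game shaped like Rosenthal's (1981) centipede, and an induction that gives up one outcome per modality. The change is to delete the first move of Shi's game. That move lets an agent prevent the statement at the outset, which creates counterfactual responsibility all along the game. Without it, $\mathsf C$ is simply false in the relevant outcomes, for every agent. The families and their transitions disappear, and one short lemma remains.

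The other direction is easier. There I use Shi's four-outcome example and only shorten the presentation.

For the responsibility gap, Shi uses achievement points to show that each order removes an outcome. A separate induction then compares two gap hierarchies. Jiang and Naumov (2025) argue along one fixed play instead, for the counterfactual gap in mechanisms where each agent acts once. Section 5 applies their idea to arbitrary finite trees and to both hierarchies at once.

Cui and Naumov (2024) prove mutual undefinability in infinite games and announce preliminary results on finite ones. I know that article only from its abstract, so I cannot exclude overlap with those preliminary results.

## 3 Terminology of extensive form games

Fix a set $\mathcal A$ of agents and a nonempty set of propositional variables. A *game* is a finite rooted tree with an agent attached to each non-leaf node and a set of variables attached to each leaf. The leaves are called *outcomes* and form the set $\Omega$. For $X\subseteq\Omega$, let $\overline X=\Omega\setminus X$.

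The *path to* a node starts at the root and includes both ends. The words "above" and "below" allow equality. A node *meets* $X$ if some outcome below it is in $X$, and *misses* $X$ otherwise.

**Definition 1.** An *$X$-achievement point by agent $g$* is a node that misses $\overline X$ and whose parent is labelled $g$ and meets $\overline X$.

**Definition 2.** The set $win_g(X)$ is defined from the leaves upwards. It contains

1. an outcome if and only if that outcome is in $X$;
2. a node labelled $g$ if and only if it contains some child of that node;
3. any other non-leaf node if and only if it contains all children of that node.

In particular, a node that misses $\overline X$ is in $win_g(X)$ for every agent $g$.

## 4 Syntax and semantics

Formulae are built from propositional variables with $\neg$, $\wedge$, and modalities $\mathsf C_g$ and $\mathsf S_g$ for $g\in\mathcal A$. These express counterfactual and seeing-to-it responsibility, respectively. The *depth* of a formula is its largest number of nested modalities.

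**Definition 3.** For any $X\subseteq\Omega$,

1. $\mathsf C_gX$ consists of the outcomes $w\in X$ such that the path to $w$ visits $win_g(\overline X)$;
2. $\mathsf S_gX$ consists of the outcomes $w$ such that the path to $w$ lies in $win_g(X)$ and contains an $X$-achievement point by $g$.

The *truth set* $[\![p]\!]$ of a variable consists of the outcomes to which $p$ is attached. Negation is interpreted by complement, conjunction by intersection, and the modalities by the two operations above. Formulae are *equivalent* if their truth sets agree in every game.

### 4.1 Undefinability of $\mathsf C$ via $\mathsf S$

**Theorem 1.** *If $|\mathcal A|\ge3$, then no formula without $\mathsf C$ is equivalent to $\mathsf C_ap$.*

**Proof.** Take distinct agents $a,b,c$. Let the root be labelled $c$ and have two children, labelled $a$ and $b$. Give each of them two leaves, one with the set $\{p\}$ and one with the empty set. Put $P=[\![p]\!]$ and $\mathcal F=\{\varnothing,P,\overline P,\Omega\}$.

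I claim that $\mathsf S_gX=\varnothing$ for every agent $g$ and every $X\in\mathcal F$. If $X=\Omega$, there is no achievement point. Otherwise, a child of the root can be in $win_g(X)$ only if it is labelled $g$. This holds for neither child when $g=c$, and never for both. So the root is not in $win_g(X)$, and the claim follows.

Since $\mathcal F$ is also closed under complement and intersection, it contains the truth set of every formula without $\mathsf C$. But $\mathsf C_aP$ contains only the $p$-outcome below the $a$-labelled node, so it is not in $\mathcal F$. ∎

### 4.2 Undefinability of $\mathsf S$ via $\mathsf C$

The following game $H_N$ is the petition procedure with $N\ge1$ reviews and distinct offices $a$ and $b$.

$$
\begin{array}{ccccccccc}
n_N&\to&\cdots&\to&n_2&\to&n_1&\to&w_0\\
\downarrow&&&&\downarrow&&\downarrow&&\\
w_N&&\cdots&&w_2&&w_1&&
\end{array}
$$

The root is $n_N$. Node $n_j$ is labelled $a$ for odd $j$ and $b$ for even $j$. Variable $p$ ("rejected") is true in every outcome except $w_0$. All other variables are false everywhere. For $1\le k\le N$, let $W_k=\{w_k,\dots,w_N\}$.

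**Lemma 1.** *Let $1\le k<N$. If $X$ contains all or none of $W_k$, then $\mathsf C_gX$ contains none of $W_{k+1}$, for every agent $g$.*

**Proof.** Since $\mathsf C_gX\subseteq X$, assume that $W_k\subseteq X$. A node $n_j$ with $j\ge k$ that is not labelled $g$ is outside $win_g(\overline X)$, because its child $w_j$ is. A node $n_j$ with $j>k$ that is labelled $g$ is then also outside, because both children $w_j$ and $n_{j-1}$ are. Hence, no path to an outcome in $W_{k+1}$ visits $win_g(\overline X)$. ∎

**Theorem 2.** *If $|\mathcal A|\ge2$, then no formula without $\mathsf S$ is equivalent to $\mathsf S_ap$.*

**Proof.** In $H_N$, a formula without $\mathsf S$ of depth less than $k\le N$ has a constant truth value on $W_k$. This follows by induction on the formula: variables are constant on $W_1$, Boolean connectives preserve constancy, and Lemma 1 handles $\mathsf C_g$.

In contrast, $\mathsf S_ap$ alternates. Every $n_j$ is in $win_a([\![p]\!])$, because $a$ can reject at its next turn. Every $n_j$ is also above $w_0$. So, for $i\ge1$, the only $[\![p]\!]$-achievement point on the path to $w_i$ is $w_i$ itself. Thus, $\mathsf S_ap$ holds at $w_i$ exactly when $i$ is odd.

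Therefore, $H_{k+1}$ separates $\mathsf S_ap$ from every formula without $\mathsf S$ of depth less than $k$. ∎

The assumptions on $|\mathcal A|$ in Theorems 1 and 2 are implicit in Shi's proofs. Appendix A shows that they are necessary.

## 5 Responsibility gap

In this section, $\mathcal A$ is finite, so that the following conjunctions are formulae:

$$
\mathsf G^{\mathsf c}(\varphi)=\varphi\wedge\bigwedge_{g\in\mathcal A}\neg\mathsf C_g\varphi,
\qquad
\mathsf G^{\mathsf{c,s}}(\varphi)=\mathsf G^{\mathsf c}(\varphi)\wedge\bigwedge_{g\in\mathcal A}\neg\mathsf S_g\varphi .
$$

The *gaps of order $i$*, written $\mathsf G^{\mathsf c}_i(\varphi)$ and $\mathsf G^{\mathsf{c,s}}_i(\varphi)$, result from applying the respective operation $i$ times to $\varphi$.

**Theorem 3.** *Suppose that $\varphi$ is false in an outcome $v$. Let $d$ be the number of nodes on the path to $v$ that have at least two children. Then*

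$$[\![\mathsf G^{\mathsf c}_i(\varphi)]\!]=[\![\mathsf G^{\mathsf{c,s}}_i(\varphi)]\!]=\varnothing$$

*for all $i\ge d$, and in particular for all $i\ge|\Omega|-1$. If $|\mathcal A|\ge2$, the bound $|\Omega|-1$ is sharp for $\mathsf G^{\mathsf c}$ for each value of $|\Omega|\ge2$.*

**Proof.** Let $X_i$ be the truth set of the gap of order $i$ in either hierarchy. Then $X_{i+1}\subseteq X_i\setminus\mathsf C_gX_i$ for every agent $g$. Let $m_0=v$, and list the $d$ branching nodes from the bottom up as $m_1,\dots,m_d$.

I claim that $m_i$ misses $X_i$. For $i=0$, this is the assumption. If it holds for $i<d$, then the agent $g$ at $m_{i+1}$ can avoid $X_i$ by moving towards $m_i$, so $m_{i+1}\in win_g(\overline{X_i})$. Every outcome of $X_i$ below $m_{i+1}$ is therefore in $\mathsf C_gX_i$. Hence, $m_{i+1}$ misses $X_{i+1}$.

All outcomes lie below $m_d$, so $X_d$ and all later sets are empty. The number of outcomes below $m_i$ strictly increases with $i$, so $d\le|\Omega|-1$.

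For sharpness, consider $H_N$, which has $N+1$ outcomes. By Lemma 1 and induction, $W_{i+1}\subseteq[\![\mathsf G^{\mathsf c}_i(p)]\!]$ for every $i<N$. ∎

## 6 Conclusion

The undefinability of $\mathsf S$ via $\mathsf C$ and the gap theorem both concern how fast higher-order counterfactual responsibility climbs a game tree. It always gains at least one branching node per order, which closes the gap. In $H_N$, it gains at most one, so a formula of fixed depth cannot tell who acted near the root.

As for the petition, somebody does bear counterfactual responsibility of some order for its rejection. If it was rejected at the first of $N$ reviews, the petitioner has to go to order $N$ to find out who.

---

# Technical Appendix

The proofs above are complete. This appendix rules out two further simplifications: using fewer agents, and using a single game in Theorem 2. Let $\mathsf B_gX$ be the set of outcomes whose entire path lies in $win_g(X)$. Note that $\mathsf S_gX\subseteq\mathsf B_gX\subseteq X$.

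## A Fewer agents do not suffice

If $a$ is the only agent, then $\mathsf C_aX=\mathsf S_aX$: both are empty if $X=\Omega$ and equal $X$ otherwise. For two agents, a variant of the formula of Naumov and Tao (2021) applies.

**Proposition 1.** *If $\mathcal A=\{a,b\}$ with $a\ne b$, then $\mathsf C_a\varphi$ is equivalent to*

$$\varphi\wedge(\mathsf S_a\neg\mathsf S_a\neg\varphi\vee\mathsf S_b\neg\mathsf S_b\varphi).$$

**Proof.** For any $g$ and $X$, put $U=\mathsf S_gX$. I first show that

$$
\mathsf S_g\overline U=
\begin{cases}
\overline{\mathsf B_gX}&\text{if the root is in }win_g(X),\\
\varnothing&\text{otherwise.}
\end{cases}\tag{1}
$$

If $X=\Omega$ or the root is outside $win_g(X)$, then $U=\varnothing$ and both sides are empty. In the remaining case, call a node *live* if it meets $\overline X$ and its path lies in $win_g(X)$. The root is live, and no outcome is. A non-live child $m$ of a live node $n$ is of one of two kinds:

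1. It misses $\overline X$. The outcomes below $m$ are then in $\mathsf B_gX$. They are all in $U$ if $n$ is labelled $g$, and all in $\overline U$ otherwise.
2. It is outside $win_g(X)$. Then $n$ is labelled $g$, and the outcomes below $m$ are in $\overline{\mathsf B_gX}\subseteq\overline U$.

A live node without live children has children of both kinds. Hence, every live node meets $U$. Every live node is also in $win_g(\overline U)$, by backward induction: at a live node labelled $g$, choose a child that meets $\overline X$.

So the path to any $w\in\overline U$ lies in $win_g(\overline U)$, and its first non-live node is its $\overline U$-achievement point. This point is by $g$ exactly when it is of the second kind. This proves (1).

Now let $X=[\![\varphi]\!]$. With two agents, backward induction shows that every node is in exactly one of $win_a(\overline X)$ and $win_b(X)$. Thus, $\mathsf C_aX=X\setminus\mathsf B_bX$. If the root is in $win_b(X)$, then by (1) the disjunction has truth set $\overline{\mathsf B_bX}$, as required. Otherwise, its truth set is $\overline{\mathsf B_a\overline X}\supseteq X$, and $\mathsf C_aX=X$. ∎

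## B A single game does not suffice

Shi (2024, Appendix A.2 of the arXiv version) leaves open whether one game can separate $\mathsf S_ap$ from all formulae without $\mathsf S$. No finite game can.

**Proposition 2.** *In each fixed finite game, every formula has the same truth set as some formula without $\mathsf S$.*

Call a Boolean algebra $\mathcal F$ of subsets of $\Omega$ *closed* if it is closed under every $\mathsf C_g$. Its *atoms* are its minimal nonempty members. A closed algebra is also closed under the operation $\mathsf D_gY=Y\cup\mathsf C_g\overline Y$, which gives the outcomes whose path visits $win_g(Y)$.

**Lemma 2.** *Let $Y,Z\subseteq\Omega$.*

1. *If $g\ne h$ and $Y\cap Z=\varnothing$, then $win_g(Y)\cap win_h(Z)=\varnothing$.*
2. *If $Y,Z$ are disjoint and nonempty, $Z\subseteq\mathsf D_gY$, and $Y\subseteq\mathsf D_hZ$, then $g=h$.*
3. *If $Y\subseteq\mathsf D_gZ$, then $\mathsf D_gY\subseteq\mathsf D_gZ$.*

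**Proof.** (1) A non-leaf node in both sets has a child in both, and no outcome is in both.

(2) Take a node of $win_g(Y)\cup win_h(Z)$ nearest to the root. By symmetry, assume that it is in $win_g(Y)$. Descend within $win_g(Y)$ to an outcome of $Y$. If $g\ne h$, then by item 1 the path to that outcome avoids $win_h(Z)$, a contradiction.

(3) Otherwise, some node of $win_g(Y)$ has a path that avoids $win_g(Z)$. Any such non-leaf node has a child with the same two properties. Descending gives an outcome in $Y\setminus\mathsf D_gZ$. ∎

**Lemma 3.** *If $\mathcal F$ is closed and $X\in\mathcal F$, then $\mathsf B_gX\in\mathcal F$.*

**Proof.** Let $Y\subseteq X$ be the least member of $\mathcal F$ that contains $\mathsf B_gX$. By backward induction, each node whose path lies in $win_g(X)$ is in $win_g(Y)$. For $h\ne g$, Lemma 2(1) then shows that $\mathsf C_hY$ is disjoint from $\mathsf B_gX$. By minimality of $Y$, it follows that $\mathsf C_hY=\varnothing$.

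Hence, if a node labelled $h\ne g$ meets $Y$, so do all its children. By backward induction, every node that meets $Y$ is in $win_g(X)$. Thus, $Y=\mathsf B_gX$. ∎

For nonempty $Y$ and an outcome $w\notin Y$, let $\ell(w,Y)$ be the label of the lowest node above $w$ that meets $Y$.

**Lemma 4.** *If $\mathcal F$ is closed and $\varnothing\ne Y\in\mathcal F$, then $\ell(\cdot,Y)$ is constant on each atom disjoint from $Y$.*

**Proof.** Use induction on the number of atoms. With one atom, there is nothing to prove. Otherwise, take a lowest node $r$ that meets two atoms, and let $g$ be its label. Two children of $r$ have all their outcomes in distinct atoms $P$ and $Q$, respectively. So $\mathsf D_gP$ intersects the atom $Q$ and therefore contains it. Similarly, $P\subseteq\mathsf D_gQ$.

Let $\mathcal F'$ be the subalgebra in which $P$ and $Q$ are merged into one atom. It is closed. Indeed, if $X\in\mathcal F'$ contains neither atom, then neither does $\mathsf C_hX$. If $X$ contains both, then membership in $\mathsf C_hX$ below the two chosen children depends only on the path to $r$. So $\mathsf C_hX$ contains both atoms or neither.

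The induction hypothesis now covers all $Y\in\mathcal F'$. By symmetry, it remains to consider $Y$ with $P\subseteq Y$ and $Q\cap Y=\varnothing$.

*Claim. If a node $n$ labelled $h\ne g$ has a child that meets $Q$ and misses $P$, then all children of $n$ meet the same atoms.*

No node below that child is in $win_g(P)$. Since $Q\subseteq\mathsf D_gP$, the path to $n$ visits $win_g(P)$. So all outcomes below $n$ are in $\mathsf D_gP$, and in $\mathsf D_gQ$ by Lemma 2(3). This has the following consequence:

(∗) For $T\in\{P,Q\}$, a node below $n$ that meets $T$ and has a child missing $T$ is labelled $g$.

To see this, let $f$ be its label and $Z$ the union of the atoms met by that child. Then $Z\subseteq\mathsf D_gT\setminus T$ and $T\subseteq\mathsf D_fZ$, so $f=g$ by Lemma 2(2).

By (∗), all children of $n$ meet $Q$ and miss $P$. Suppose that another atom $R$ is met by a child $m_1$ and missed by a child $m_2$. Then $\ell(w,R)=h$ for each $w\in Q$ below $m_2$. A lowest node below $m_1$ that meets both $Q$ and $R$ is labelled $g$ by (∗). So $\ell(w',R)=g$ for each $w'\in Q$ below it. Since $R\in\mathcal F'$, this contradicts the induction hypothesis and proves the claim.

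Now take $w\notin Y$. Let $n$ be the lowest node above $w$ that meets $Y$, and let $m$ be its child towards $w$. Then $m$ misses $Y\supseteq P$, while another child meets $Y$. If $m$ meets $Q$, the claim gives $\ell(w,Y)=g$. In particular, $\ell(\cdot,Y)$ is constant on $Q$.

For $w\notin Y\cup Q$, it suffices to show that $\ell(w,Y)=\ell(w,Y\cup Q)$, because $Y\cup Q\in\mathcal F'$. This is clear if $m$ misses $Q$. Otherwise, the lowest node above $w$ that meets $Y\cup Q$ is below $m$. It has a child that meets $Q$ and misses $P$, and a child that misses $Q$. By the claim, it is also labelled $g$. ∎

**Proof of Proposition 2.** The truth sets of formulae without $\mathsf S$ form a closed algebra $\mathcal F$. By Definition 3, $\mathsf S_g\Omega=\varnothing$, and

$$\mathsf S_gX=\mathsf B_gX\cap\{w\in X:\ell(w,\overline X)=g\}$$

for $X\ne\Omega$. By Lemmas 3 and 4, $\mathcal F$ is closed under every $\mathsf S_g$. Therefore, it contains the truth set of every formula. ∎
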